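\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cR{{\mathcal R}}
\def\cU{{\mathcal U}}
\def\cC{{\mathcal C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Recurrent vaccination campaigns in the optimal control of an infection structured by time since infection: a lower bound for long-tailed infectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the shape of optimal strategies in the low attack rate model of d'Onofrio, Iannelli, Manfredi and Marinoschi, where an epidemic is controlled by social distancing and by a vaccine with waning protection. Assume that the infectivity profile is regular and eventually decays at a rate at most $\theta<\alpha/(\cR_0-1)$, where $\alpha$ is the free growth rate. Assume also that distancing has a large weight but zero marginal cost at the normal contact rate, and that the quadratic part of the vaccination cost is small. We prove that, on a long horizon $T$, every optimal strategy alternates between no vaccination and full capacity a number of times proportional to $T$, which is the largest possible order. Nearly optimal strategies must oscillate too. The tail condition cannot be relaxed to include equality. Equality holds for exponential infectivity, and in that case we prove, for a class of distancing costs, that there is at most one campaign. The condition on the marginal cost cannot be dropped from the statement on nearly optimal strategies.
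\end{abstract}

\section{Introduction}

When protection wanes, a vaccination programme can run at a steady rate, concentrate on one campaign, or proceed by repeated campaigns. Optimal control theory has mostly supported the second option. For SIR models the typical optimal policy vaccinates at full capacity and then stops \cite{MW,Behncke,HD}, and recent work has established single-switch structures in further settings \cite{DFG,PJK}. The SIRS case was treated by dynamic programming in \cite{FFT}. Repeated pulses have a large literature of their own, where the periodicity is prescribed in advance \cite{Agur,dO} or inherited from seasonal forcing \cite{OM}. Closest to our subject are the numerical studies \cite{Caulkins}, on the interplay of lockdowns and vaccination, and \cite{Grass}, where optimal lockdowns sustain perpetual waves in a nonlinear model with waning immunity.

D'Onofrio, Iannelli, Manfredi and Marinoschi \cite{DIMM} optimized distancing and vaccination jointly, for a general infectivity profile and under a low attack rate hypothesis. They obtained existence of an optimal pair and first-order conditions. In their worked example, with exponential infectivity, they described the controls near the ends of the horizon. They left undetermined whether the susceptible fraction and the vaccination switching function oscillate in between (see the dotted curves in their Figure 2). It is natural to ask whether their results can be improved to a structure theorem with a bounded number of phases.

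This work shows that in general they cannot. Our findings are as follows.
\begin{itemize}
\item[(i)] Let the profile be regular, with tail decay rate at most $\theta<\alpha/(\cR_0-1)$. Let distancing have a large weight and zero marginal cost at normal contacts, and let the vaccination cost be close to linear. Then for large $T$ \emph{every} optimal strategy has a number of campaigns of exact order $T$ (Theorem \ref{main}).
\item[(ii)] Under the same hypotheses, every strategy within a small fixed percentage of the optimal cost makes the susceptible fraction oscillate of order $T$ times, with an amplitude independent of $T$ (Theorem \ref{robust}).
\item[(iii)] The worked example lies exactly at the threshold $\theta=\alpha/(\cR_0-1)$. There the optimal susceptible fraction does not oscillate, and there is at most one campaign (Theorem \ref{expo}). This holds for the second family of distancing costs proposed in \cite{DIMM}, and for the first family if the contact floor is high or the weight of distancing is large.
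\end{itemize}
The tail hypothesis holds for all lognormal profiles and all nontrivial finite mixtures of exponentials. So an arbitrarily small perturbation of the worked example can turn at most one campaign into order $T$ campaigns. We know of no earlier proof that recurrent campaigns are optimal in a homogeneous population without seasonality or set-up costs.

Two effects are responsible. A long tail makes it wasteful to alternate long periods of nearly full and nearly absent immunity, so immunity must stay intermediate for a positive fraction of the time. However, holding it there by a partial vaccination rate is also wasteful. Transmission depends on the \emph{product} of contacts and susceptibility, and oscillations of the two in opposite phase lower its mean. This second argument is a quantitative form of Goh's condition for singular controls \cite{Goh}, in the spirit of optimal periodic control \cite{Colonius}.

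Sections \ref{smodel} and \ref{socp} recall the model and the control problem. Section \ref{ssecond} derives second-order conditions that are uniform in the horizon, and Section \ref{slower} proves the lower bounds. Section \ref{sexample} treats the worked example. Section \ref{sremarks} examines the remaining hypotheses and concave vaccination costs.

\section{The epidemiological model}\label{smodel}

Let $K(x)=\beta_0(x)\Gamma(x)$ be the infectivity profile, that is, the infectiousness at time $x$ since infection times the probability of being still infected. If the maximal age of infection $x_+$ is finite, $K$ is extended by zero. Let $c_0$ be the normal contact rate. Throughout we assume
\[
K\ge0,\qquad K\in W^{1,\infty}(0,\infty)\cap L^1(0,\infty),\qquad \cR_0=c_0\int_0^\infty K>1 .
\]
The free growth rate $\alpha>0$ is defined by $c_0\int_0^\infty K(x)e^{-\alpha x}dx=1$.

The controls are the contact rate $c(t)$ and the vaccination rate $v(t)$, and $\delta>0$ is the waning rate. With $m=cs$, the susceptible fraction $s$ and the incidence $U$ satisfy on $[0,T]$
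\begin{equation}\label{state}
\left\{\begin{array}{l}
s'=\delta(1-s)-v,\qquad s(0)=1,\\[2mm]
\displaystyle U(t)=m(t)Z(t),\qquad Z(t)=\int_0^\infty K(x)U(t-x)\,dx .
\end{array}\right.
\end{equation}
As in \cite[Section 2.1]{DIMM}, control starts from the stable distribution of the free epidemic. This means that $U(t)=c_0Z(t)=U_0e^{\alpha t}$ for $t<0$, with $U_0>0$. Thus
\[
Z(t)=F(t)+\int_0^tK(t-\sigma)U(\sigma)d\sigma,\qquad F(t)=U_0\int_0^\infty K(t+x)e^{-\alpha x}dx,
\]
which is the state equation of \cite{DIMM}. Note that $F$ is bounded and integrable on $(0,\infty)$.

\subsection{Long-tailed profiles}

For the lower bounds we require constants $\Theta,\theta,x_0>0$ such that
\begin{equation}\label{H1}
K'\ge-\Theta K\ \text{ a.e. on }(0,\infty),\qquad -\theta K\le K'\le\Theta K\ \text{ a.e. on }(x_0,\infty),
\end{equation}
\begin{equation}\label{H2}
\theta\,(\cR_0-1)<\alpha .
\end{equation}
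Condition \eqref{H1} allows a latent period. It forces $x_+=\infty$, as in the worked example of \cite{DIMM}; finite $x_+$ is discussed in Section \ref{sfinite}. We have the following examples.
\begin{itemize}
\item For a lognormal profile, $K'/K$ is bounded below and tends to $0$ at infinity, so \eqref{H1}--\eqref{H2} hold.
\item For $K=\bar\beta e^{-\theta x}$ we have $\alpha=c_0\bar\beta-\theta$ and $\cR_0=c_0\bar\beta/\theta$, so \eqref{H2} becomes an equality.
\item Every other positive log-convex profile satisfies \eqref{H1}--\eqref{H2}. Indeed, $-K'/K$ is bounded and decreases to a limit $\theta_*\ge0$, so \eqref{H1} holds for any $\theta>\theta_*$. It suffices to check $\theta_*(\cR_0-1)<\alpha$ when $\theta_*>0$. The functions $K(x)e^{\theta_*x}$ and $e^{-\alpha x}$ are nonincreasing and nonconstant. Chebyshev's integral inequality for the measure $\theta_*e^{-\theta_*x}dx$ then gives $1>\cR_0\theta_*/(\theta_*+\alpha)$, as required.
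\end{itemize}

\section{The optimal control problem}\label{socp}

Fix $0<c_-<c_0$ and the vaccine arrival time $T_1\in[0,T)$. The admissible set $\cU$ consists of the measurable pairs with $c_-\le c\le c_0$, $0\le v\le\delta$, and $v=0$ on $[0,T_1)$. For these pairs
\begin{equation}\label{sbounds}
0<s\le1,\qquad |s'|\le\delta,\qquad \int_0^Tv\ \ge\ \delta\int_0^T(1-s).
\end{equation}
The cost to be minimized is
\[
\Phi(c,v)=J(cs)+\int_0^T\big[A_1Q(c)+G(v)\big]dt,
\]
where
\[
J(m)=A_0\int_0^TmZ\,dt,\qquad G(v)=A_{21}v+\tfrac12A_{22}v^2 .
\]
Here $A_0,A_1,A_{21}>0$, and $A_{22}\ge0$ unless otherwise stated. The regime considered in \cite{DIMM} is $0<A_{22}\ll A_{21}$. We put $a=\delta A_{21}$ and write $\Phi^0$ for the cost with $A_{22}=0$.

The function $Q\in C^1([c_-,c_0])$ is nonnegative and strictly convex, with $Q(c_0)=0$. The two families proposed in \cite{DIMM} are
\begin{equation}\label{families}
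Q_{\rm I}(x)=Q_0(c_0-x)^\rho\ \ (\rho>1),\qquad Q_{\rm II}(x)=Q_0(x^{-\rho}-c_0^{-\rho})\ \ (\rho>0).
\end{equation}
The lower bounds use the following condition, which $Q_{\rm I}$ satisfies:
\begin{equation}\label{HQ}
Q\in C^2((c_-,c_0)),\qquad Q'(c_0)=0 .
\end{equation}
For $y\ge0$ let
\[
\chi(y)=\min_{c_-\le x\le c_0}\{A_1Q(x)+yx\},
\]
and let $\cC(y)$ be the minimizer. Then $\cC=\chi'$ is continuous and nonincreasing. Under \eqref{HQ}, we have $c_-<\cC(y)<c_0$ exactly when $0<y<-A_1Q'(c_-)$.

Given $m$, define the continuous functions $q$ and $\Pi$ by
\begin{equation}\label{adjoint}
q(t)=A_0+\int_t^TK(\sigma-t)m(\sigma)q(\sigma)d\sigma,\qquad \Pi=qZ .
\end{equation}
For a second input $\tilde m$ we have
\[
(\tilde U-U)(t)=m(t)\int_0^tK(t-\sigma)(\tilde U-U)(\sigma)d\sigma+(\tilde m-m)(t)\tilde Z(t).
\]
Multiplying by $q$ and integrating gives the exact identity
\begin{equation}\label{identity}
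J(\tilde m)-J(m)=\int_0^T(\tilde m-m)\,q\,\tilde Z\,dt .
\end{equation}
In particular, $\Pi$ is the gradient of $J$ at $m$.

To handle nearly optimal strategies we also use
\[
\Phi_\mu(c,v)=\Phi(c,v)+\frac\mu2\int_0^T(s-\hat s)^2dt,
\]
where $\mu\ge0$ and $\hat s:[0,T]\to[0,1]$ is a given continuous function. A minimizer exists, also when $v$ is held fixed, by the argument of \cite[Theorem 2]{DIMM}: along a minimizing subsequence the controls converge weak-$*$, the states $s,Z$ converge uniformly, and the convex terms are lower semicontinuous. By \eqref{identity}, a minimizer satisfies
\begin{equation}\label{first}
c=\cC(\Pi s),\qquad v(t)\in\operatorname*{argmin}_{0\le w\le\delta}\{G(w)-p(t)w\}\quad\text{a.e. on }[T_1,T],
\end{equation}
\begin{equation}\label{p}
p'=\delta p-c\,\Pi-\mu(s-\hat s),\qquad p(T)=0 .
\end{equation}
For $\mu=0$ these are the conditions of \cite[Theorem 3]{DIMM}, whose vaccination switching function is $E_2=p-A_{21}$. We always use the continuous representative of $c$ and, when $A_{22}>0$, that of $v$ on $[T_1,T]$.

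\section{Second-order necessary conditions}\label{ssecond}

In this section \eqref{HQ} holds, $(c,v)$ minimizes $\Phi_\mu$, and $I=[t_0,t_0+h]\subset[T_1,T]$. We denote the set of times of partial vaccination by
\[
S=\{t\in[T_1,T]:0<v(t)<\delta\},
\]
and write $\osc_Is=\max_Is-\min_Is$. \emph{No constant in this section depends on $T$, $T_1$, $t_0$, $A_0$, $U_0$, $A_{22}$, $\mu$, $\hat s$ or the minimizer.}

\begin{lemma}\label{curv}
Given $P_0,P_1,\eta>0$, there are $h_0,\gamma>0$ with the following property. Suppose that $h\le h_0$, $\mu\le\gamma$ and
\[
\min_I\Pi\ge P_0,\qquad \max_Iq\cdot\max_IZ\le P_1,\qquad c_-+2\eta\le c\le c_0-2\eta\ \text{ on }I .
\]
Then $|S\cap I|^2\le12A_{22}/\gamma$. If moreover $A_{22}=0$ and $\eps\le s\le1-\eps$ on $I$ for some $\eps>0$, then $\osc_Is$ is bounded below by a positive constant, which depends also on $h$ and $\eps$.
\end{lemma}

\begin{proof}
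We take $h\le1$ with $2c_0\|K\|_\infty h\le1$ and $e^{2\delta h}\le2$. If $0\le\tilde m\le c_0$ and $\tilde m=m$ outside $I$, the state equation gives
\[
\max_I|\tilde Z-Z|\le\|K\|_\infty\Big(c_0h\max_I|\tilde Z-Z|+\|\tilde m-m\|_1\max_IZ\Big).
\]
Hence, by \eqref{identity},
\begin{equation}\label{taylor}
J(\tilde m)-J(m)\le\int_I\Pi(\tilde m-m)+2\|K\|_\infty P_1\|\tilde m-m\|_1^2 .
\end{equation}

Let $\bar v$ be an admissible vaccination rate with state $\bar s$, such that $(\bar v,\bar s)=(v,s)$ outside $I$. Put $\xi=\|\bar s-s\|_\infty\le1$. We assume that either $\bar v=v$ or $A_{22}=0$. Let $\omega$ be supported in $I$, with $\bar v\pm\omega$ admissible and $\int_Ie^{\delta t}\omega\,dt=0$. The states of $\bar v\pm\omega$ are $\bar s\pm z$, where
\[
z(t)=-\int_0^te^{-\delta(t-\sigma)}\omega(\sigma)d\sigma
\]
is supported in $I$ and $|z|\le1$. For $0<\lambda\le\eta$ we compare $(c,v)$ with the two admissible pairs $(c\mp\lambda z,\bar v\pm\omega)$. Their products $m_\pm=(c\mp\lambda z)(\bar s\pm z)$ satisfy
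\[
\tfrac12(m_++m_-)-m=c(\bar s-s)-\lambda z^2,\qquad |m_\pm-m|\le2c_0(\xi+|z|),
\]
so that $\|m_\pm-m\|_1^2\le8c_0^2h(\xi^2+\|z\|_2^2)$.

We now average the two changes of cost. Let $Q_2$ be the maximum of $Q''$ on $[c_-+\eta,c_0-\eta]$. The distancing term contributes at most $\frac12A_1Q_2\lambda^2\|z\|_2^2$. Since $\int(\bar v-v)=-\delta\int(\bar s-s)$, the vaccination term contributes at most $a\xi+\frac12A_{22}\|\omega\|_2^2$. The penalty contributes at most $\mu\xi+\frac\mu2\|z\|_2^2$. Together with \eqref{taylor}, the coefficient of $\|z\|_2^2$ in the resulting upper bound is
\[
-\lambda P_0+\tfrac12A_1Q_2\lambda^2+16c_0^2\|K\|_\infty P_1h+\tfrac12\mu .
\]
Fix $\lambda$ with $A_1Q_2\lambda\le P_0$, put $\gamma=\lambda P_0/4$, and require $16c_0^2\|K\|_\infty P_1h\le\gamma/2$. The coefficient is then at most $-\gamma$. Since $(c,v)$ is a minimizer,
\begin{equation}\label{goh}
\gamma\|z\|_2^2\le D_0\,\xi+\tfrac12A_{22}\|\omega\|_2^2,\qquad D_0=c_0P_1+a+2\gamma .
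\end{equation}

Suppose that $b\le\bar v\le\delta-b$, with $b>0$, on a set $E\subset I$ of measure $\nu$. Put $f(t)=|E\cap[t_0,t]|$ and choose
\[
\omega(t)=b\,e^{-\delta(t-t_0)}\mathbf 1_E(t)\operatorname{sgn}\big(\nu/2-f(t)\big).
\]
Then $z=-b\,e^{-\delta(t-t_0)}\min(f,\nu-f)$ on $I$. Since $\int_E\min(f,\nu-f)^2=\nu^3/12$,
\begin{equation}\label{tent}
\|z\|_2^2\ge b^2\nu^3/24,\qquad\|\omega\|_2^2\le b^2\nu .
\end{equation}
With $\bar v=v$ and $E=\{t\in I:b\le v\le\delta-b\}$, inequalities \eqref{goh}--\eqref{tent} give $\nu^2\le12A_{22}/\gamma$. Letting $b\to0$ proves the first claim.

For the second claim we may assume $\osc_Is\le\delta\eps h/2$. Let $\bar s$ be affine on $I$, with the same end values as $s$, and let $\bar v=\delta(1-\bar s)-\bar s'$. Then $\xi\le\osc_Is$, and we may take $E=I$ and $b=\delta\eps/2$. We obtain $\osc_Is\ge\gamma\delta^2\eps^2h^3/(96D_0)$.
\end{proof}

Where $\Pi$ is small, the first-order conditions suffice.

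\begin{lemma}\label{small}
If $c_0\Pi\le a/2$ on $I$ and $\mu\le a/4$, then $|S\cap I|\le4A_{22}/A_{21}$. If moreover $A_{22}=0$ and $\eps\le s\le1-\eps$ on $I$, then $\osc_Is\ge\delta\eps h/2$.
\end{lemma}

\begin{proof}
By \eqref{p}, $p'\ge a/4$ at every point of $I$ where $p\ge A_{21}$. So these points form a terminal subinterval of $I$, on which $p$ increases at least at that rate. By \eqref{first}, $A_{21}\le p\le A_{21}+\delta A_{22}$ a.e. on $S$, which gives the first claim. If $A_{22}=0$, then $v=0$ before that subinterval and $v=\delta$ on it. One of the two parts has length at least $h/2$, and there $s$ is monotone with $|s'|\ge\delta\eps$.
\end{proof}

Put $c_1=(c_-+c_0)/2$. Given $\eps>0$, we call $I$ \emph{good} if it contains a time at which $\eps<s<1-\eps$ and $c\ge c_1$.

\begin{proposition}\label{cells}
Let \eqref{H1} and \eqref{HQ} hold. Given $\eps$ and $A_1$, there are $h,\mu_0,D,\zeta>0$ such that, for $\mu\le\mu_0$ and $0\le A_{22}\le A_{21}$, every good interval $I$ of length $h$ satisfies
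\[
|S\cap I|\le D\sqrt{A_{22}},\qquad\text{and}\qquad \osc_Is\ge\zeta\ \text{ if }A_{22}=0 .
\]
\end{proposition}

\begin{proof}
For a.e. $t<T$ we have $Z'(t)=K(0)U(t)+\int_0^\infty K'(x)U(t-x)dx$. By \eqref{H1}, $Z'\ge-\Theta Z$. Hence $Z>0$, and $U(t-x)\le c_0e^{\Theta x_0}Z(t)$ for $0\le x\le x_0$. Splitting the integral at $x_0$ we get
\[
|Z'|\le\Lambda Z,\qquad\Lambda=c_0K(0)+c_0x_0\|K'\|_\infty e^{\Theta x_0}+\Theta .
\]
Similarly, $-q'(t)=K(0)m(t)q(t)+\int_t^TK'(\sigma-t)m(\sigma)q(\sigma)d\sigma$ gives first $q'\le\Theta q$ and then $|q'|\le\Lambda q$.

Put $y_1=-A_1Q'(c_1)$ and fix $y_2$ with $y_1<y_2<-A_1Q'(c_-)$. Take $h$ so small that
\[
e^{2\Lambda h}\le2,\qquad\delta h\le\eps/2,\qquad e^{2\Lambda h}(1+\delta h/\eps)\,y_1\le y_2 .
\]
At the time that makes $I$ good, \eqref{first} gives $\Pi s\le y_1$. Therefore, on $I$,
\[
\frac\eps2\le s\le1-\frac\eps2,\qquad\Pi s\le y_2,\qquad\max_Iq\cdot\max_IZ\le2\min_I\Pi\le P_1:=\frac{2y_1}\eps .
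\]
If $c_0\max_I\Pi\le a/2$, Lemma \ref{small} applies, with $\eps/2$ in place of $\eps$. Otherwise $\min_I\Pi\ge P_0:=a/(4c_0)$, and on $I$
\[
c_-<\cC(y_2)\le c\le\cC(P_0\eps/2)<c_0 .
\]
These bounds do not depend on $h$. So Lemma \ref{curv} applies after a further reduction of $h$, and we take $\mu_0=\min(\gamma,a/4)$.
\end{proof}

\section{A lower bound on the number of campaigns}\label{slower}

From now on $T\to\infty$ with the other data fixed. Let $\ell_0=1-1/\cR_0$ be the herd immunity level. We first record the cost of steady vaccination.

\begin{lemma}\label{steady}
If $\ell_0<\ell\le1$, the pair $c=c_0$, $v=\delta\ell\,\mathbf 1_{[T_1,T]}$ has cost at most $G(\delta\ell)T+O(1)$.
\end{lemma}

\begin{proof}
Since $s(t)\to1-\ell$, there are $t_*$ and $r<1$ such that $\cR_0s(t)\le r$ for $t\ge t_*$. Integrating the state equation gives $\int_0^TU\le\int_0^{t_*}U+c_0\|F\|_1+r\int_0^TU$. So $J$ is bounded in $T$.
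\end{proof}

Assume now \eqref{H1}--\eqref{H2}. Choose $0<\alpha'<\alpha$ and $\theta'>\theta$ with $\theta'(\cR_0-1)<\alpha'$. This inequality allows us to fix
\[
\ell_0<\ell_1<\ell_2<\ell_3:=\frac{\alpha'}{\alpha'+\theta'}<1 .
\]
The next result shows that any strategy competitive with steady vaccination keeps immunity intermediate for a positive fraction of the time.

\begin{proposition}\label{intermediate}
Let \eqref{H1}--\eqref{H2} hold. There are $\eps\in(0,1/4]$ and $\bar A_1>0$, independent of $A_0,U_0,T_1$, such that the following holds for $A_1\ge\bar A_1$ and $T$ large. If $(c,v)\in\cU$ and $\Phi^0(c,v)\le a\ell_2T$, then, with $M=\{t:\eps<s(t)<1-\eps\}$,
\[
|M|\ge\eps T,\qquad|\{t:c(t)<c_1\}|\le\eps^2T/4 .
\]
\end{proposition}

\begin{proof}
By \eqref{H1}, $K(x+y)\ge k_0e^{-\theta y}K(x)$ for $x,y\ge0$, where $k_0=e^{-\Theta x_0}$. Hence
\[
Z(t+y)\ge k_0e^{-\theta y}Z(t)+\int_0^yK(y-\sigma)m(t+\sigma)Z(t+\sigma)d\sigma .
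\]
For a measurable function $n$ with values in $[0,c_0]$, let $w_n$ solve
\[
w_n(y)=k_0e^{-\theta y}+\int_0^yK(y-\sigma)n(\sigma)w_n(\sigma)d\sigma .
\]
By comparison, $Z(t+y)\ge w_{m(t+\cdot)}(y)Z(t)$.

The function $e^{-\alpha y}w_{c_0}(y)$ solves a renewal equation with the probability density $c_0K(x)e^{-\alpha x}$, which has finite mean, and with a positive, decreasing, integrable forcing term. By the renewal theorem \cite[Chapter XI]{Feller} it has a positive limit. So we can fix $L$ with
\begin{equation}\label{L}
w_{c_0}(L)>e^{\alpha'L},\qquad k_0e^{-\theta L}>e^{-\theta'L}.
\end{equation}

We claim that there is $B>0$ such that
\begin{equation}\label{block}
\log w_{cs}(L)\ge\int_0^L\Big[\alpha's-\theta'(1-s)-B\big(s(1-s)+Q(c)\big)\Big]dt
\end{equation}
for every $\delta$-Lipschitz $s:[0,L]\to[0,1]$ and every measurable $c:[0,L]\to[c_-,c_0]$. Otherwise, let $(c_j,s_j)$ violate \eqref{block} with $B=j$. The left side is at least $\log k_0-\theta L$, so $\int_0^L[s_j(1-s_j)+Q(c_j)]\to0$. Thus $c_j\to c_0$ in $L^1$, and along a subsequence $s_j$ converges uniformly to the constant $0$ or to the constant $1$. In the first case we obtain $\log k_0-\theta L\le-\theta'L$. In the second case $w_{c_js_j}(L)\to w_{c_0}(L)$ by Gronwall's lemma, and we obtain $\log w_{c_0}(L)\le\alpha'L$. Both conclusions contradict \eqref{L}.

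Now let $\Phi^0(c,v)\le a\ell_2T$. Then $\int_0^T(1-s)\le\ell_2T$ by \eqref{sbounds}, and
\[
\max_{[0,T]}Z\le\|F\|_\infty+\|K\|_\infty J/A_0=O(T).
\]
We sum \eqref{block} over consecutive blocks of length $L$, noting that $\alpha's-\theta'(1-s)=(\alpha'+\theta')(\ell_3-(1-s))$. This gives
\[
B\int_0^T\big[s(1-s)+Q(c)\big]dt\ge(\alpha'+\theta')(\ell_3-\ell_2)T-O(\log T).
\]
Define
\[
\eps=\min\Big\{\frac14,\frac{(\alpha'+\theta')(\ell_3-\ell_2)}{4B}\Big\},\qquad\bar A_1=\max\Big\{\frac a\eps,\frac{4a}{\eps^2Q(c_1)}\Big\}.
\]
Since $\int_0^TQ(c)\le aT/A_1\le\eps T$, we get $\int_0^Ts(1-s)\ge2\eps T$ for large $T$. Outside $M$ we have $s(1-s)\le\eps$, so $|M|\ge\eps T$. Finally, $|\{c<c_1\}|\le aT/(A_1Q(c_1))\le\eps^2T/4$.
\end{proof}

For $v$ continuous on $[T_1,T]$, the \emph{number of campaigns} $N(v)$ is the largest $n$ for which there are times $t_1<t_1'<\dots<t_n<t_n'$ in $[T_1,T]$ with $v(t_i)=\delta$ and $v(t_i')=0$. Thus a campaign counts only if it reaches full capacity and then stops completely.

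\begin{theorem}\label{main}
Let \eqref{H1}, \eqref{H2} and \eqref{HQ} hold, and let $\eps,\bar A_1$ be as in Proposition \ref{intermediate}. For every $A_1\ge\bar A_1$ there is $\bar A_{22}>0$, independent of $A_0,U_0,T_1$, with the following property. For all sufficiently large $T$ and all $0<A_{22}\le\bar A_{22}$, every optimal pair $(c^*,v^*)$ satisfies
\[
\frac{\delta\eps^2}5\,T\ \le\ N(v^*)\ \le\ 1+\frac{\delta\,T}{\log(1+\delta A_{22}/A_{21})} .
\]
The upper bound holds for all data with $A_{22}>0$.
\end{theorem}

\begin{proof}
We omit the stars. By \eqref{first}, $p\le A_{21}$ where $v=0$, and $p\ge A_{21}+\delta A_{22}$ where $v=\delta$. Since $p'\le\delta p$, passing from $v=0$ to $v=\delta$ takes a time at least $\delta^{-1}\log(1+\delta A_{22}/A_{21})$. This proves the upper bound.

Let $A_{22}\le A_{21}$ and $A_{22}\delta^2\le a(\ell_2-\ell_1)$. Lemma \ref{steady} with $\ell=\ell_1$ gives $\Phi^0(c,v)\le\Phi(c,v)\le a\ell_2T$ for large $T$, so Proposition \ref{intermediate} applies. Take $h,D$ from Proposition \ref{cells}, and divide $[T_1,T]$ into cells of length $h$ and a shorter remainder. We have $M\subset[T_1,T]$, and each point of $M$ lies in a good cell, in the remainder, or in $\{c<c_1\}$. Therefore
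\begin{equation}\label{MS}
|M\cap S|\le\frac ThD\sqrt{A_{22}}+h+\frac{\eps^2T}4\le\frac{\eps^2T}2,
\end{equation}
provided $D\sqrt{A_{22}}\le\eps^2h/8$ and $T$ is large. The three restrictions on $A_{22}$ define $\bar A_{22}$.

Next, cut $[T_1,T]$ at the first time when $v=\delta$, then at the first later time when $v=0$, and so on. This gives at most $2N(v)+2$ intervals. In the interior of each, either $v>0$ throughout or $v<\delta$ throughout. Let $\psi=\min\{\max(s,\eps),1-\eps\}$, so that $\psi'=\mathbf 1_M\,(\delta(1-s)-v)$ a.e. Then
\[
-\psi'\ge\delta\,\mathbf 1_M(\eps-\mathbf 1_S)\ \text{ where }v>0,\qquad
\psi'\ge\delta\,\mathbf 1_M(\eps-\mathbf 1_S)\ \text{ where }v<\delta .
\]
The net change of $\psi$ over any interval is at most $1$ in absolute value. Integrating over each interval and adding, we find from \eqref{MS}
\[
2N(v)+2\ge\delta\big(\eps|M|-|M\cap S|\big)\ge\delta\eps^2T/2 .
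\]
The lower bound follows for large $T$.
\end{proof}

In particular, the switching function $E_2$ crosses the whole band $[0,\delta A_{22}]$ of order $T$ times. We now show that the oscillations have an amplitude independent of $T$, and that suppressing them has a cost proportional to $T$.

A \emph{$\kappa$-oscillation} of $s$ is an interval containing a subinterval over which $s$ rises by at least $\kappa$ and another over which it falls by at least $\kappa$. Let $N_\kappa(s)$ be the largest number of non-overlapping $\kappa$-oscillations.

\begin{theorem}\label{robust}
Let \eqref{H1}, \eqref{H2} and \eqref{HQ} hold, and let $A_1\ge\bar A_1$. There is $\kappa>0$, independent of $A_0,U_0,T_1$, such that for all sufficiently large $T$, all $A_{22}$ of either sign with $|A_{22}|\le\kappa/\delta^2$, and all $(\hat c,\hat v)\in\cU$ with susceptible fraction $\hat s$,
\[
\Phi(\hat c,\hat v)\le\inf_{\cU}\Phi+\kappa T\qquad\Longrightarrow\qquad N_\kappa(\hat s)\ge\kappa T .
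\]
\end{theorem}

\begin{proof}
Take $h,\mu_0,\zeta$ from Proposition \ref{cells}; we may assume $\zeta\le\delta h$. Since $|\Phi-\Phi^0|\le\kappa T/2$, we have $\Phi^0(\hat c,\hat v)\le\min\Phi^0+2\kappa T$. Let $(c,v)$ minimize $\Phi^0+\frac{\mu_0}2\|s-\hat s\|_2^2$. Comparison with $(\hat c,\hat v)$ gives
\begin{equation}\label{close}
\Phi^0(c,v)\le\min\Phi^0+2\kappa T,\qquad\|s-\hat s\|_2^2\le4\kappa T/\mu_0 .
\end{equation}
If $2\kappa<a(\ell_2-\ell_1)$, Lemma \ref{steady} shows that Proposition \ref{intermediate} applies to $(c,v)$ for large $T$. The number of good cells is then at least $(\eps T-\eps^2T/4-h)/h\ge\eps T/(2h)$, and $\osc_Is\ge\zeta$ on each.

Suppose that $\osc_I\hat s<\zeta/2$ on a good cell. Then $|s-\hat s|>\zeta/4$ somewhere in $I$. By \eqref{sbounds}, $|s-\hat s|\ge\zeta/8$ on a subinterval of length $\zeta/(16\delta)$, so $\int_I(s-\hat s)^2\ge\zeta^3/(1024\,\delta)$. For small $\kappa$, \eqref{close} therefore leaves at least $\eps T/(4h)$ cells with $\osc_I\hat s\ge\zeta/2$.

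Arrange these cells in consecutive groups of $k=\lfloor4/\zeta\rfloor+1$. The interval spanned by a group is a $\zeta/4$-oscillation of $\hat s$. Indeed, if it contained no rise of size $\zeta/4$, each of its $k$ cells would contain a fall of size $\zeta/2$, and the net fall across these would be at least $k\zeta/4>1$. The same argument applies with rises and falls exchanged. So $N_{\zeta/4}(\hat s)\ge\eps T/(4hk)-1$, and it remains to decrease $\kappa$.
\end{proof}

On an interval where $v$ is monotone, so is $e^{\delta t}s'$, because its distributional derivative is $-e^{\delta t}v'$. A schedule made of $n$ monotone pieces therefore has $N_\kappa(s)\le2n$. Since $\min\Phi\le aT$ for large $T$, under the hypotheses of Theorem \ref{robust} and for $A_{22}\ge0$, every schedule with fewer than $\kappa T/2$ monotone pieces costs at least $1+\kappa/a$ times the optimum. This includes steady vaccination, whatever distancing accompanies it.

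\section{The worked example: a single campaign}\label{sexample}

We return to the example of \cite[Section 6]{DIMM}, namely $K(x)=\bar\beta e^{-\theta x}$. Here $Z(t)=Z(0)\exp\int_0^t(\bar\beta m-\theta)$, and so
\[
J(m)=\frac{A_0}{\bar\beta}\Big(Z(T)-Z(0)+\theta\int_0^TZ\Big)
\]
is convex in $m$. As observed in \cite{DIMM}, $\Pi$ is decreasing. Precisely, $q'=(\theta-\bar\beta m)q-\theta A_0$ gives, for every $m$,
\begin{equation}\label{Pi}
\Pi'=-\theta A_0Z<0,\qquad\Pi(0)=A_0Z(0)+\bar\beta J(m).
\end{equation}
We combine these facts with an exchange argument of the kind familiar from rearrangement inequalities.

\begin{theorem}\label{expo}
Let $K(x)=\bar\beta e^{-\theta x}$ and $A_{22}>0$. Assume one of the following.
\begin{itemize}
\item[(i)] The function $xQ'(x)$ is strictly increasing on $[c_-,c_0]$. This holds for $Q_{\rm II}$, and for $Q_{\rm I}$ if $c_-\ge c_0/\rho$.
\item[(ii)] $Q=Q_{\rm I}$, $A_{22}\le A_{21}$, and $A_1$ exceeds a threshold that is independent of $T$ and $A_{22}$.
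\end{itemize}
Then, for every $T$ and every optimal pair, $s^*$ is first nonincreasing and then nondecreasing, and $N(v^*)\le1$. If the vaccine is used at all, it is used from its arrival, in the sense that $s^*<1$ on $(T_1,T]$.
\end{theorem}

\begin{proof}
Assume (i) and omit the stars. The function $y\,\cC(y)$ equals $c_0y$ or $c_-y$ where $\cC(y)$ is at a bound, and equals $-A_1xQ'(x)$ with $x=\cC(y)$ otherwise. So it is strictly increasing. Differentiating, we see that for $P>P'>0$
\begin{equation}\label{super}
\sigma\mapsto\chi(P\sigma)-\chi(P'\sigma)\quad\text{is strictly increasing on }(0,\infty).
\end{equation}

We claim that there are no level $\sigma$ and times $T_1\le t_1<t_2<t_3\le T$ with
\begin{equation}\label{config}
\begin{gathered}
s(t_1)=s(t_2)=\sigma,\qquad s\ge\sigma\text{ on }[t_1,t_2],\qquad s<\sigma\text{ on }(t_2,t_3),\\
\text{and either }s(t_3)=\sigma\text{ or }t_3=T .
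\end{gathered}
\end{equation}
Suppose there are. Let $\tau$ be the measure-preserving map that exchanges the two intervals: $\tau(t)=t+t_3-t_2$ on $[t_1,t_2)$, $\tau(t)=t-t_2+t_1$ on $[t_2,t_3)$, and $\tau(t)=t$ elsewhere. Define $\tilde v(\tau(t))=v(t)$, which leaves the vaccination cost unchanged. If $s(t_3)=\sigma$, then $\tilde s\circ\tau=s$. Otherwise $t_3=T$, and the postponed piece starts from a level below $\sigma$. In both cases $\tilde s\circ\tau\le s$ a.e.

Let $\tilde c$ minimize $\Phi(\cdot,\tilde v)$, so that $\tilde c=\cC(\tilde\Pi\tilde s)$. Using the convexity of $J$ at $\tilde m=\tilde c\tilde s$, then the definition and monotonicity of $\chi$, we get
\begin{align*}
\Phi(c,v)-\Phi(\tilde c,\tilde v)&\ge\int_0^T\big[\tilde\Pi\,(cs-\tilde c\tilde s)+A_1Q(c)-A_1Q(\tilde c)\big]dt\\
&\ge\int_0^T\big[\chi(\tilde\Pi s)-\chi(\tilde\Pi\tilde s)\big]dt\\
&\ge\int_{t_1}^{t_3}\big[\chi\big(\tilde\Pi(t)s(t)\big)-\chi\big(\tilde\Pi(\tau(t))s(t)\big)\big]dt\\
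&>\int_{t_1}^{t_3}\big[\chi\big(\tilde\Pi(t)\sigma\big)-\chi\big(\tilde\Pi(\tau(t))\sigma\big)\big]dt=0 .
\end{align*}
The strict inequality follows from \eqref{Pi} and \eqref{super}. Indeed, on $(t_1,t_2)$ we have $\tilde\Pi>\tilde\Pi\circ\tau$ and $s\ge\sigma$, while on $(t_2,t_3)$ we have $\tilde\Pi<\tilde\Pi\circ\tau$ and $s<\sigma$. This contradicts optimality and proves the claim.

Now suppose that $T_1\le r_1<r_2<r_3\le T$ and $s(r_2)>\max\{s(r_1),s(r_3)\}$. Since $s\in C^1([T_1,T])$, Sard's theorem provides a regular value $\sigma$ strictly between these two numbers. The component of $\{s>\sigma\}$ containing $r_2$ and the following component of $\{s<\sigma\}$ then satisfy \eqref{config}, which is impossible. So $s$ is nonincreasing up to a minimum point and nondecreasing afterwards.

If $N(v)\ge2$, then $v$ takes the values $\delta,0,\delta$ in this order, and $s'$ is negative, positive and negative at those times. This has just been excluded. Finally, if vaccination began at a time $t_2>T_1$, then \eqref{config} would hold with $\sigma=1$, $t_1=T_1$ and $t_3=T$.

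Assume now (ii), with $c_-<c_0/\rho$. Choose $L$ with $\exp(\bar\beta c_0/\delta-\theta L)\le1/2$, and let $J_0$ be the infection cost of the uncontrolled epidemic on $[0,T_1+L]$. We show that every optimal pair satisfies
\begin{equation}\label{Jbound}
J\le2J_0+2LG(\delta).
\end{equation}
This is clear if $T\le T_1+L$. Otherwise, insert the control $(c_0,\delta)$ on $[T_1,T_1+L]$, postpone the rest of the strategy by $L$, and truncate at $T$. The new states satisfy $\tilde Z(T_1+L)\le Z(T_1)/2$ and $\tilde s(t+L)\le s(t)$ for $t\ge T_1$. Hence $\tilde U(t+L)\le U(t)/2$ for these $t$, and $\tilde J\le J_0+J/2$. The control costs increase by at most $LG(\delta)$, so optimality gives \eqref{Jbound}.

By \eqref{Pi} and \eqref{Jbound}, $\Pi$ is bounded independently of $T$, $A_1$ and $A_{22}\le A_{21}$. For large $A_1$, \eqref{first} then gives $c\ge c_0/\rho$. The pair is thus optimal also for the problem with floor $c_0/\rho$, to which (i) applies.
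\end{proof}

Theorems \ref{main} and \ref{expo} give a dichotomy for positive log-convex profiles. Take $Q=Q_{\rm I}$, $A_1$ large, and then $A_{22}>0$ small. The optimal number of campaigns is at most one for all $T$ if the profile is exponential, and it is of exact order $T$ otherwise.

\section{Some remarks}\label{sremarks}

\subsection{The marginal cost of distancing}

The condition $Q'(c_0)=0$ cannot be removed from Theorem \ref{robust}. For mixtures of exponentials the theorem fails when the first unit of distancing has a positive price, as it does for $Q_{\rm II}$.

\begin{proposition}
Let $K(x)=\sum_{i=1}^nb_ie^{-\theta_ix}$ with $b_i,\theta_i>0$. Put $g=\delta G'(\delta\ell_0)$ and assume $-A_1c_0Q'(c_0)\ge g$. Then $\min\Phi=G(\delta\ell_0)T+o(T)$. For every $\kappa>0$, a constant vaccination rate on $[T_1,T]$ without distancing is within $\kappa T$ of the optimum for large $T$.
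\end{proposition}

\begin{proof}
By Lemma \ref{steady} it suffices to bound the cost of an optimal pair from below. Write $Z=\sum b_iX_i$, where $X_i(t)=\int_0^\infty e^{-\theta_ix}U(t-x)dx>0$ satisfies $X_i'=mZ-\theta_iX_i$. With $k=\sum b_i/\theta_i=\cR_0/c_0$, the Cauchy--Schwarz inequality gives
\[
\frac d{dt}\sum_i\frac{b_i}{\theta_i^2}\log X_i=m\Big(\sum_ib_iX_i\Big)\Big(\sum_i\frac{b_i}{\theta_i^2X_i}\Big)-k\ge k^2m-k .
\]
Since $X_i(T)\le X_i(0)+J/A_0=O(T)$, we get $\int_0^T(1-m/c_0)\ge\ell_0T-O(\log T)$. By convexity and \eqref{sbounds},
\[
A_1Q(c)\ge g\Big(1-\frac c{c_0}\Big),\qquad\int_0^TG(v)\ge G(\delta\ell_0)T+g\int_0^T(1-s-\ell_0).
\]
As $(1-c/c_0)+(1-s)\ge1-m/c_0$, it follows that $\Phi\ge G(\delta\ell_0)T-O(\log T)$.
\end{proof}

\subsection{A finite maximal age of infection}\label{sfinite}

The number of oscillations is unbounded also within the class $x_+<\infty$, on which the general analysis of \cite{DIMM} focuses. Take data and a large $T$ as in Theorem \ref{robust}, with $A_{22}\ge0$. Multiply $\Gamma$ by $\min\{1,(x_+-x)^+\}$, keeping $U_0$ fixed. As $x_+\to\infty$, the growth rates converge, and the profiles and forcing terms converge uniformly. By Gronwall's lemma the costs converge uniformly on $\cU$. For large $x_+$, every optimal pair of the truncated problem is therefore within $\kappa T$ of the original optimum, and so $N_\kappa(s^*)\ge\kappa T$.

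Here $x_+$ must grow with $T$, as the next result shows.

\begin{proposition}
If $x_+<\infty$ is fixed, then $\min\Phi=O(\sqrt T)$. Consequently $N_\kappa(s^*)=O(\sqrt T)$ for every fixed $\kappa>0$.
\end{proposition}

\begin{proof}
Put $t_j=T_1+jx_+$, and take $c=c_0$ and $v=\delta\,\mathbf 1_{[t_0,t_n]}$. Let $M_j$ be the supremum of $U$ on $[t_{j-1},t_j]$. For $j<n$, \eqref{state} gives $M_{j+1}\le\cR_0e^{-\delta jx_+}\max(M_j,M_{j+1})$. Hence $\log M_j\le-\delta x_+j^2/2+O(j)$ for $1\le j\le n$. After $t_n$, comparison with the free epidemic gives $U(t)\le M_ne^{\alpha(t-t_{n-1})}$. So a suitable $n=O(\sqrt T)$ keeps $J$ bounded, at a vaccination cost $O(\sqrt T)$. Finally, each fall of $s$ by $\kappa$ costs at least $A_{21}\kappa$.
\end{proof}

\subsection{Concave vaccination costs}

The case $A_{22}<0$, representing bulk discounts, is mentioned but not analysed in \cite{DIMM}. The existence proof given there does not cover it. The lemmas of Section \ref{ssecond} give existence when the contact floor is not reached, without any tail condition.

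\begin{proposition}
Let \eqref{HQ} hold and assume $-A_1Q'(c_-)>\max_{[0,T]}\Pi_0$, where $\Pi_0$ is the function $\Pi$ of the uncontrolled epidemic. If $-2A_{21}/\delta<A_{22}\le0$, there is an optimal pair with $v^*\in\{0,\delta\}$ a.e.
\end{proposition}

\begin{proof}
First let $A_{22}=0$ and take any optimal pair. Since $q$ and $Z$ increase with $m$, we have $\Pi\le\Pi_0$. So $c_-<c(t)<c_0$ wherever $\Pi(t)>0$. By continuity, each point of $[T_1,T]$ has a neighbourhood on which Lemma \ref{curv} or Lemma \ref{small} applies. Hence $|S|=0$.

If $A_{22}<0$, then $G(w)\ge(A_{21}+A_{22}\delta/2)w$ on $[0,\delta]$, with equality at both ends. By the first part, an optimal pair for this linear cost uses only the values $0$ and $\delta$. It is therefore optimal for $G$ as well.
\end{proof}

\section{Concluding remarks}

The results of \cite{DIMM} cannot be completed by a general bound on the number of phases of an optimal strategy. For long-tailed profiles, costly distancing with zero marginal cost at normal contacts, and nearly linear vaccination costs, the number of campaigns is as large in order as the first-order conditions permit. The worked example is a borderline case that can hide this behaviour.

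Our constants were not optimized. The quantities $\bar A_{22}$ and $\kappa$ depend on $A_1$ and may be very small, so we make no claim about the size of the saving for a specific disease. Two questions remain open. We have not classified the profiles that violate \eqref{H2}. Moreover, Theorem \ref{expo} does not cover $Q_{\rm I}$ when both the contact floor and the weight of distancing are low.

\end{document}
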